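\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}{Definition}[section]

\newcommand{\fr}[1]{\|#1\|_F}
\newcommand{\op}[1]{\|#1\|_{op}}
\newcommand{\hS}{\widehat S}
\newcommand{\err}{\operatorname{err}}
\newcommand{\ord}{\operatorname{ord}}
\newcommand{\hist}{\operatorname{hist}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\Ent}{\operatorname{Ent}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the Depth of Structurally Stable GNNs:\\
Logarithmic Depth Is Sufficient and Necessary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A stability bound for a graph neural network is informative when it beats the
trivial bound given by the diameter of the outputs. The known bound for GINs
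loses this property as depth grows. We show that a depth barrier of this kind
holds for every message-passing architecture and every method of analysis.
Suppose that flipping an $\eta$ fraction of the edges of any graph moves the
output of a network by at most $\varepsilon$ in root mean square. Then a single
network with $O(\eta^{-1}\log N)$ layers reproduces it within
$\varepsilon/\sqrt2$ on all graphs with at most $N$ nodes, whatever the depth
and the weights of the original. The rate is optimal. Among networks whose drift
is at most $K$ times the Frobenius norm of the perturbation, on graphs of degree
at most $d$, the best $R$-layer approximation has worst-case error
$\Theta(K\sqrt{d\log N/R})$ for $\log N\le R\le\sqrt N/d$. We also obtain a
sharp approximate form of Leighton's common covering theorem.
\end{abstract}

\section{Introduction and Motivation}

Graph neural networks (GNNs) are expected to tolerate errors in the edge set,
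and they are made deep in order to use distant information. Stability bounds
suggest that these goals conflict, since the bounds deteriorate with the number
$L$ of layers \cite{gama}. Gany, Landrier, Cautis, Lakshmanan and Maniu
\cite{gany} made the deterioration precise. They call a bound \emph{informative}
if it improves on a bound for the diameter of the set of outputs. Their bound
for Graph Isomorphism Networks (GINs) is informative exactly when $L$ times the
relative size of the perturbation is below $2$, and their bound for attention
networks never is.

These results compare two upper bounds for two architectures. They leave open
whether a finer analysis, or a better design, could give an informative bound
for a network that makes real use of many more layers. There is much room for
such a network. Message passing is as expressive as color refinement
\cite{xu,morris}, which can keep separating nodes for a number of rounds linear
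in the number $N$ of nodes \cite{krebs,kiefer}. We ask how many of these rounds
a stable network can use.

The answer is $\Theta(\eta^{-1}\log N)$, where $\eta$ is the fraction of edge
flips that the network tolerates. Theorem~\ref{thm:main} bounds the error of the
best shallow approximation of a network by its modulus of stability, much as
Jackson's inequality bounds the error of polynomial approximation by a modulus
of continuity. It needs no Lipschitz assumption on the layers.
Theorem~\ref{thm:lifts} shows that two graphs that agree for $R$ rounds of color
refinement have lifts that differ in an $O(\log N/R)$ fraction of their edges.
This extends the result to global readouts and global attention.
Theorem~\ref{thm:lower} gives an explicit stable network for which both rates
are attained.

Earlier work on the sensitivity of graph algorithms derives stability from
locality \cite{varma,fleming}; we need the converse. When nodes have
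identifiers, there is a standard route to it: cut the graph into pieces of
radius $O(\eta^{-1}\log N)$ and let each node learn its piece
\cite{linialsaks,gkm}. Cutting also underlies the testability of hyperfinite
graphs \cite{newman}. A GNN cannot follow this route, because it cannot in
general break symmetries or reconstruct the piece that contains a node. The
classical tool in this situation is Leighton's theorem, by which two connected
graphs that share their colors in \emph{all} rounds have a common finite cover
\cite{leighton}. Checking this at two given nodes can take $(2-o(1))N$ rounds
\cite{krebs}. The logarithmic bounds of \cite{dahan,pikhurko} concern a
different parameter, the Weisfeiler--Leman dimension, at edit distance of order
$N^2$. Baranwal \cite{baranwal} determines the useful depth for classification
in a sparse random graph model. We know of no earlier worst-case bound on the
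depth of message passing that follows from stability alone.

\section{Preliminaries on Graph Neural Networks}

\noindent\textbf{Graphs.} A graph $G=(S,X)$ on $n$ nodes consists of a symmetric
matrix $S\in\{0,1\}^{n\times n}$ with zero diagonal and a feature matrix $X$
with rows $X_u$. We write $u\sim u'$ if $S_{uu'}=1$. Fix a set $\mathcal X$ of
feature vectors and a degree bound $d\le\infty$. A graph is \emph{admissible} if
its features lie in $\mathcal X$ and its degrees are at most $d$. Logarithms are
natural.

\medskip\noindent\textbf{Colors.} Color refinement is the recursion
\[
c_0(u)=X_u,\qquad
c_{r+1}(u)=\bigl(c_r(u),\{\!\{c_r(u'):u'\sim u\}\!\}\bigr).
\]
Colors are not renamed, so they can be compared between graphs. We write
$\hist_R(G)$ for the distribution of $c_R(u)$ at a uniformly random node of $G$.

\begin{definition}[Message-passing map]\label{def:mp}
Let $\Phi$ assign a matrix $\Phi(G)\in\mathbb R^{n\times F}$ to every admissible
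graph. It has \emph{depth $R$} if $\Phi(G)_u=g(c_R(u))$ for a function $g$ that
does not depend on $G$. It is a \emph{message-passing map} if $\Phi(G)_u$ is
such a function of the whole sequence $(c_r(u))_{r\ge0}$.
\end{definition}

Every $R$-layer GIN or graph attention network has depth $R$, with any number of
heads. Limits of recurrent networks are message-passing maps. Conversely, on a
finite family of graphs with one-hot features, every map of depth $R\ge1$ is
computed exactly by an $R$-layer GIN with biases (see \cite{xu,morris}). Indeed,
$3/2$ times the one-hot code of $c_r(u)$ plus the sum of the codes of its
neighbors determines $c_{r+1}(u)$, and an MLP can interpolate any function on a
finite set.

\begin{definition}[Covers and lifts]
A \emph{covering map} $p:\widetilde G\to G$ is a surjection on nodes that
preserves features and sends the neighbors of each node $x$ bijectively to the
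neighbors of $p(x)$. If all its fibers have the same size, $\widetilde G$ is a
\emph{lift} of $G$. A map $\Phi$ is \emph{lift-invariant} if
$\Phi(\widetilde G)_x=\Phi(G)_{p(x)}$ for every lift.
\end{definition}

Covering maps preserve all colors, by induction on $r$, so they preserve the
outputs of message-passing maps. Networks remain lift-invariant if they also use
mean readouts, normalization by graph-wide means and variances, or global
softmax attention without positional encodings. A graph-level prediction is
regarded as an output copied to every node.

\section{Depth of stable GNNs -- The main theorems}

We first bound the depth that a stable network can use, and then show that the
bound is attained. The appendix contains the proofs.

\paragraph{Setting.}
As in \cite{gany}, a perturbation changes edges only, and drift is measured in
Frobenius norm. The \emph{modulus of stability} of $\Phi$ is
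\[
\omega_\Phi(\eta):=\sup\Bigl\{
\tfrac1{\sqrt n}\fr{\Phi(S,X)-\Phi(\hS,X)}\;:\;
\fr{S-\hS}^2\le\eta\fr{S}^2\Bigr\}.
\]
The constraint says that the number of flipped edges is at most $\eta$ times the
number of edges. The supremum runs over admissible pairs of \emph{every} size
$n$. The error of an approximation $\Psi$ on a graph $G$ is
\[
\err_G(\Phi,\Psi):=\tfrac1{\sqrt n}\fr{\Phi(G)-\Psi(G)}.
\]

\paragraph{Informativeness.}
If all output rows have norm at most $B$, the diameter bound is $2B\sqrt n$. Any
valid stability bound, divided by the diameter bound, therefore has supremum at
least $\omega_\Phi(\eta)/(2B)$ over perturbations of budget $\eta$. A lower
bound on $\omega_\Phi$ thus limits every possible analysis of $\Phi$.

\subsection{Stability implies logarithmic depth}

\begin{theorem}[Shallow approximation]\label{thm:main}
Let $\Phi$ be a message-passing map and let $\rho,N\ge1$ be integers. There is a
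map $\Psi$ of depth $3\rho+1$ such that
\[
\err_G(\Phi,\Psi)\le\frac1{\sqrt2}\;
\omega_\Phi\Bigl(\frac{24\log N}{\rho}\Bigr)
\]
for every admissible graph $G$ with at most $N$ nodes. More generally, this
holds for every admissible $G$ whose balls of radius $\rho+1$ have at most $N$
nodes.
\end{theorem}

The same $\Psi$ works for all these graphs. On a family of uniformly polynomial
growth, such as subgraphs of a grid of fixed dimension, the last sentence gives
error $\omega_\Phi(\eta)/\sqrt2$ at depth $O(\eta^{-1}\log\eta^{-1})$, for small
$\eta$ and graphs of any size.

\begin{corollary}[The price of an informative bound]\label{cor:price}
Let $\Phi$ be a message-passing map, $\eta>0$, $N\ge2$ and
$R=3\lceil24\eta^{-1}\log N\rceil+1$.
\begin{enumerate}
\item If $\Phi$ has a stability bound that is at most $\tau$ times the diameter
bound $2B\sqrt n$ for all perturbations of budget $\eta$, then some map of depth
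$R$ has error at most $\sqrt2\,\tau B$ on all admissible graphs with at most $N$
nodes.
\item If $\Phi$ outputs class labels, and no perturbation of budget $\eta$
changes more than an $\varepsilon$ fraction of them, then some map of depth $R$
reproduces all but a $2\varepsilon$ fraction of the labels on each of these
graphs.
\end{enumerate}
\end{corollary}

\subsection{Approximate common lifts and global readouts}

\begin{theorem}[Approximate common lifts]\label{thm:lifts}
Let $R\ge2$ and $\eta=8\log N/(R-1)$.
\begin{enumerate}
\item Let $G,H$ be admissible graphs with at most $N$ nodes and
$\hist_R(G)=\hist_R(H)$. There are a lift $(S,X)$ of $G$ and a lift $(\hS,X)$ of
$H$, on the same nodes and with the same features, such that
$\fr{S-\hS}^2\le\eta\fr S^2$.
\item For every lift-invariant $\Phi$ there is a map of the form
$\Psi(G)_u=g(c_R(u),\hist_R(G))$ with
$\err_G(\Phi,\Psi)\le\omega_\Phi(\eta)/\sqrt2$ for all admissible $G$ with at
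most $N$ nodes.
\end{enumerate}
\end{theorem}

By part 2, a stable network with any number of local and global layers is close
to one with $O(\eta^{-1}\log N)$ local layers and a single readout. Part 1 gives
a direct obstruction to informativeness. If the mean-pooled outputs of a
lift-invariant $\Phi$ on $G$ and $H$ are at distance $\gamma$, the same holds on
the two lifts, so $\omega_\Phi(\eta)\ge\gamma$. In particular, if $\gamma=2B$,
then no stability bound for $\Phi$ is informative for all perturbations of
budget $\eta$.

\subsection{Logarithmic depth is necessary}

One might expect that a stability bound independent of the size of the graph
forces a depth independent of that size. This fails already in degree $3$.

\begin{theorem}[A stable map that needs logarithmic depth]\label{thm:lower}
Let $h\ge2$ and $m,\beta\ge1$ be integers, and assume $|\mathcal X|\ge17$ and
$d\ge3\beta$. There are a message-passing map $\Phi$ with values in $[0,1]$ and
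admissible graphs $G,H$, each with $\beta(3m+2)(4^h-1)$ nodes, such that:
\begin{enumerate}
\item $\fr{\Phi(S,X)-\Phi(\hS,X)}\le\sqrt{30m/\beta}\,\fr{S-\hS}$ for all
admissible pairs;
\item $\Phi$ equals $1$ at every node of $G$ and $0$ at every node of $H$;
\item a bijection between the nodes of $G$ and $H$ preserves
$c_{(h-1)(m+1)}$.
\end{enumerate}
If $d<\infty$, then $\Phi$ is a limit of maps of finite depth, uniformly in
$\err$ over all admissible graphs.
\end{theorem}

No map of depth $(h-1)(m+1)$ approximates $\Phi$ on both graphs better than the
constant $1/2$ does, even with a global readout. By the last sentence, the
obstruction persists among networks of finite depth. The example also shows that
Theorem~\ref{thm:lifts} is sharp. Take $\beta=1$, $m\le4^h$ and $R=(h-1)(m+1)$.
By parts 1 and 2, any lifts of $G$ and $H$ with common nodes and features differ
in at least a fraction $1/(90m)=\Omega(\log N/R)$ of their edges.

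For bounds that are linear in $\fr{S-\hS}$, the upper and lower estimates match
in all parameters. Let
\[
\mathcal E(K,d,N,R):=\sup_\Phi\,\inf_\Psi\,\sup_G\,\err_G(\Phi,\Psi).
\]
Here $\Phi$ ranges over message-passing maps with drift at most $K\fr{S-\hS}$ on
all admissible pairs, $\Psi$ over maps of depth $R$, and $G$ over admissible
graphs with at most $N$ nodes.

\begin{corollary}[Sharp trade-off between depth and stability]\label{cor:sharp}
If $|\mathcal X|\ge17$, $d\ge3$, $N\ge256$ and $\log N\le R\le\sqrt N/d$, then
\[
\frac K{74}\sqrt{\frac{d\log N}R}\;\le\;\mathcal E(K,d,N,R)\;\le\;
9K\sqrt{\frac{d\log N}R}.
\]
\end{corollary}

In this range, the depth needed for accuracy $\varepsilon$ is thus
$\Theta(K^2d\,\varepsilon^{-2}\log N)$.

\section{Examples}

\paragraph{GINs.}
Consider the bias-free GINs of \cite{gany}, with update
$X^{(\ell+1)}=\mathrm{MLP}_\ell(((1+\epsilon_\ell)I+S)X^{(\ell)})$. Each
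$\mathrm{MLP}_\ell$ is $\lambda_\ell$-Lipschitz and vanishes at zero. Assume
$1\le d<\infty$ and put $q_\ell=|1+\epsilon_\ell|+d$. A row-wise version of the
recursion in \cite{gany} expresses their threshold in terms of edge counts.

\begin{proposition}\label{prop:gin}
If all features have norm at most $B_0$, the output rows of such an $L$-layer
GIN have norm at most $B=B_0\prod_\ell\lambda_\ell q_\ell$, and
$\omega_\Phi(\eta)\le B\sqrt{2\eta L}$.
\end{proposition}

This bound is below $2B$ when $L<2/\eta$. Norm estimates therefore already reach
depth of order $1/\eta$. By Theorem~\ref{thm:main}, no architecture and no
analysis can extend the useful depth by more than a factor of order $\log N$. By
Theorem~\ref{thm:lower}, this factor can be gained.

\paragraph{The operator norm.}
The GIN bound of \cite{gany} is stated for $\op{S-\hS}$. Stability in that norm
alone does not force logarithmic depth.

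\begin{proposition}\label{prop:op}
Let $d\ge2$ be even and $|\mathcal X|\ge2$. For every $R$ there is a map $\Phi$
of finite depth, with values in $[0,1]$, whose output at each node changes by at
most $\op{S-\hS}^2/d$, and such that every map of depth $R$ has error at least
$1/6$ on some admissible graph with $d(R+1)$ nodes.
\end{proposition}

The two ways of measuring a perturbation thus lead to different answers. A
budget of edges can be concentrated on a cut, whereas a perturbation of small
operator norm cannot sever a thick connection.

\section{Conclusion and Future Work}

A message-passing network that tolerates an $\eta$ fraction of edge flips uses,
up to its own drift, only $O(\eta^{-1}\log N)$ rounds, and some such networks
need that many. Two questions remain. Our approximation controls depth only, so
it would be useful to know when a narrow stable network has a narrow shallow
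approximation. Our proofs also apply stability to covers that are larger than
the given graphs. We do not know the correct rate when stability is assumed only
on graphs with at most $N$ nodes.

\newpage
\appendix

\section{Shallow approximation of stable GNNs}

By the minimax theorem, it suffices to approximate $\Phi$ on average over an
arbitrary mixture of graphs. On such a mixture we find a labeling that is
computable in few rounds and almost equitable. We then build two nearly
identical covers that superpose independent nodes with the same label. Stability
on this pair bounds the variance of $\Phi$ given the label. A mixture may involve
arbitrarily many graphs, so no estimate can depend on its total size.

\paragraph{Weighted graphs and labelings.}
A \emph{weighted graph} $(G,\mu)$ is a finite graph with a probability
distribution $\mu$ on its nodes that is positive, rational and constant on each
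connected component. Expectations refer to $\mu$, and $\bar d:=\E\deg(u)$.

A \emph{labeling} $z$ is any function on the nodes. Let $k_b(u)$ be the number
of neighbors of $u$ with label $b$, and let $k(u)=(k_b(u))_b$. For labels $a,b$
that occur, put
\[
P(a):=\sum_{z(u)=a}\mu(u),\qquad
M(a,b):=\sum_{z(u)=a}\mu(u)k_b(u),\qquad
\bar k_{ab}:=\frac{M(a,b)}{P(a)}.
\]
Adjacent nodes have equal weight, so $M$ is symmetric. Its entries sum to
$\bar d$. The \emph{defect} of $z$ is
\begin{equation}\label{eq:defect}
\Delta(z):=\E\sum_b\bigl(k_b(u)-\bar k_{z(u)b}\bigr)_+
=\tfrac12\,\E\bigl\|k(u)-\E[k\mid z]\bigr\|_1 .
\end{equation}
The two expressions agree because each coordinate of $k-\E[k\mid z]$ has mean
zero. Finally,
\[
\cut(z):=\E\,\bigl|\{u'\sim u:z(u')\ne z(u)\}\bigr|.
\]

\subsection{Preliminary lemmas}

The first lemma adapts the random partition of Calinescu, Karloff and Rabani
\cite{ckr}, with colors as centers in place of nodes. A cluster may then meet
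many components, but its center still determines a short list of the colors that
it can contain.

\begin{lemma}[Clustering by colors]\label{lem:cluster}
Let $(G,\mu)$ be a weighted graph whose balls of radius $\rho+1$ have at most
$N$ nodes. There is a labeling $\kappa$ such that $\kappa(u)$ is a function of
$c_{3\rho+1}(u)$, the color $c_{\rho+1}$ takes at most $N$ values on each class
of $\kappa$, and $\cut(\kappa)\le\bar d\log N/\rho$.
\end{lemma}

\begin{proof}
Write $A_{r,t}(u):=\{c_r(y):\operatorname{dist}(u,y)\le t\}$. This set is a
function of $c_{r+t}(u)$. Indeed, this is clear for $t=0$, and $A_{r,t+1}(u)$ is
the union of the sets $A_{r,t}(u')$ over $u'=u$ and $u'\sim u$, whose colors
$c_{r+t}(u')$ are listed in $c_{r+t+1}(u)$.

Put $A_t:=A_{2\rho+1,t}$. Choose $t\in\{1,\ldots,\rho\}$ uniformly, and
independently choose a uniform ordering of the values of $c_{2\rho+1}$ in $G$.
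Let $\kappa(u)$ be the first element of $A_t(u)$. For every outcome, $\kappa$ is
a function of $c_{3\rho+1}$.

If $\kappa(u)=\gamma$, then $u$ is within distance $\rho$ of a node $y$ with
$c_{2\rho+1}(y)=\gamma$. Hence $c_{\rho+1}(u)\in A_{\rho+1,\rho}(y)$. This set
depends only on $\gamma$ and has at most $N$ elements.

Fix an edge $uu'$ and let $U_t=A_t(u)\cup A_t(u')$. Then
$U_{t-1}\subseteq A_t(u)\cap A_t(u')$. The labels of $u$ and $u'$ agree whenever
the first element of $U_t$ lies in this intersection. Using $1-x\le\log(1/x)$,
\[
\Pr[\kappa(u)\ne\kappa(u')]
\le\frac1\rho\sum_{t=1}^\rho\Bigl(1-\frac{|U_{t-1}|}{|U_t|}\Bigr)
\le\frac1\rho\log\frac{|U_\rho|}{|U_0|}\le\frac{\log N}\rho .
\]
The last step holds because all colors in $U_\rho$ occur within distance
$\rho+1$ of $u$. The expected value of $\cut(\kappa)$ is therefore at most
$\bar d\log N/\rho$, and some outcome satisfies this bound.
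\end{proof}

The next step is an entropy increment argument, of the kind used for regularity
lemmas \cite{tao}.

\begin{lemma}[Some round is almost equitable]\label{lem:entropy}
Let $\kappa$ be a labeling of a weighted graph such that $c_{\rho+1}$ takes at
most $N$ values on each class of $\kappa$. For some $r\in\{1,\ldots,\rho\}$, the
labeling $z_r=(\kappa,c_r)$ satisfies
\[
\Delta(z_r)\le\frac{\bar d\log N}\rho+2\cut(\kappa).
\]
\end{lemma}

\begin{proof}
If $\bar d=0$, all defects vanish, so assume $\bar d>0$. Fix $r\ge1$ and let $k$
be the vector of neighbor counts for $z_r$. Let $\tilde k(u)$ be the vector
obtained by counting each neighbor $u'$ under the label $(\kappa(u),c_r(u'))$.
Coordinates that do not occur are set to zero. Only neighbors in another cluster
are miscounted, so $\E\|k-\tilde k\|_1\le2\cut(\kappa)$. Conditional expectation
does not increase this norm, and \eqref{eq:defect} gives
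\begin{equation}\label{eq:tilde}
\Delta(z_r)\le\tfrac12\,\E\bigl\|\tilde k-\E[\tilde k\mid z_r]\bigr\|_1
+2\cut(\kappa).
\end{equation}

Let $\alpha_r(u)$ be the weight of the $z_{r+1}$-class of $u$ divided by the
weight of its $z_r$-class. The vector $\tilde k$ is constant on the smaller
class. On the larger class its $\ell_1$ norm is constantly $\deg(u)$, since
$c_r$ determines the degree. Therefore
\[
\tfrac12\bigl\|\tilde k(u)-\E[\tilde k\mid z_r](u)\bigr\|_1
\le\deg(u)\,(1-\alpha_r(u))\le\deg(u)\log\frac1{\alpha_r(u)}.
\]
Let $\Ent$ denote Shannon entropy under the distribution $\mu(u)\deg(u)/\bar d$.
On nodes of positive degree, this change of distribution leaves $\alpha_r$
unchanged, because the degree is constant on each $z_r$-class. The first term on
the right of \eqref{eq:tilde} is thus at most $\bar d\,\Ent(z_{r+1}\mid z_r)$.
By the chain rule,
\[
\sum_{r=1}^\rho\Ent(z_{r+1}\mid z_r)=\Ent(z_{\rho+1}\mid z_1)
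\le\Ent(c_{\rho+1}\mid\kappa)\le\log N.
\]
One of the $\rho$ terms is at most $\log N/\rho$.
\end{proof}

For labelings of defect zero, the following construction is a proof of
Leighton's theorem by gluing weighted pieces; compare \cite{leighton,woodhouse}.
We thin the weights so that the gluing tolerates defects, with a loss that does
not depend on the degrees.

\begin{lemma}[From small defect to close covers]\label{lem:glue}
Let $(G,\mu)$ and $(H,\nu)$ be admissible weighted graphs with labelings $z$ and
$z'$ that have the same $P$ and $M$. Assume that nodes with the same label have
the same feature. Define
\[
\pi(u,v):=\frac{\mu(u)\nu(v)}{P(a)}\quad\text{if }z(u)=z'(v)=a,
\qquad\pi(u,v):=0\quad\text{otherwise}.
\]
For some $n$ there are admissible graphs $(S,X)$ and $(\hS,X)$ whose common node
set consists of $n\pi(u,v)$ copies of each pair $(u,v)$, with the following
properties. The first coordinate is a covering map $(S,X)\to G$, the second is a
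covering map $(\hS,X)\to H$, and
\[
\fr S^2=\fr{\hS}^2=n\bar d,\qquad
\fr{S-\hS}^2\le4n\bigl(\Delta(z)+\Delta(z')\bigr).
\]
\end{lemma}

\begin{proof}
The marginals of $\pi$ are $\mu$ and $\nu$. We first pair most edges
fractionally, and then turn the pairing into a graph.

\emph{Thinning.} An ordered edge $(u,u')$ of $G$ has type $(a,b)$ if $z(u)=a$
and $z(u')=b$. For such an edge let
\[
\theta(u,u'):=\min\Bigl\{1,\frac{\bar k_{ab}}{k_b(u)},
\frac{\bar k_{ba}}{k_a(u')}\Bigr\}.
\]
Then $\theta(u,u')=\theta(u',u)$, and
\[
1-\theta(u,u')\le\Bigl(1-\frac{\bar k_{ab}}{k_b(u)}\Bigr)_+
+\Bigl(1-\frac{\bar k_{ba}}{k_a(u')}\Bigr)_+ .
\]
Multiply by $\mu(u)=\mu(u')$ and sum over ordered edges. Each term on the right
contributes $\Delta(z)$. Let $\Theta(a,b)$ be the sum of $\mu(u)\theta(u,u')$
over the edges of type $(a,b)$. We have shown that
\begin{equation}\label{eq:thin}
\Theta(a,b)\le M(a,b),\qquad\sum_{a,b}\Theta(a,b)\ge\bar d-2\Delta(z).
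\end{equation}
Define $\theta'$ and $\Theta'$ in the same way for $H$.

\emph{Fractional pairing.} For ordered edges $(u,u')$ of $G$ and $(v,v')$ of $H$
of the same type $(a,b)$, put
\[
f(u,v;u',v'):=\frac{\mu(u)\theta(u,u')\,\nu(v)\theta'(v,v')}{M(a,b)},
\]
and put $f=0$ otherwise. Then $f(u,v;u',v')=f(u',v';u,v)$. For fixed $u,v,u'$,
at most $k_b(v)$ nodes $v'$ contribute, and each has
$\theta'(v,v')\le\bar k_{ab}/k_b(v)$. Since $\bar k_{ab}/M(a,b)=1/P(a)$, this
gives the first of the inequalities
\begin{equation}\label{eq:capacity}
\sum_{v'}f(u,v;u',v')\le\pi(u,v),\qquad
\sum_{u'}f(u,v;u',v')\le\pi(u,v).
\end{equation}
The second is symmetric. For $x,y\le M$ and $M>0$ we have $xy/M\ge x+y-M$. So
\eqref{eq:thin} bounds the total mass of $f$:
\begin{equation}\label{eq:mass}
\sum f=\sum_{M(a,b)>0}\frac{\Theta(a,b)\Theta'(a,b)}{M(a,b)}
\ge\bar d-2\Delta(z)-2\Delta(z').
\end{equation}

\emph{A common subgraph.} All values of $\pi$ and $f$ are rational. Let $n$ be a
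common denominator, and give each copy of $(u,v)$ the feature shared by $u$ and
$v$. Fix $(u,v)$ with $\pi(u,v)>0$. Form the bipartite multigraph between the
neighbors of $u$ and those of $v$ that has $nf(u,v;u',v')$ edges between $u'$
and $v'$. By \eqref{eq:capacity}, its maximum degree is at most $n\pi(u,v)$. By
K\H onig's edge-coloring theorem, its edges split into $n\pi(u,v)$ matchings,
some possibly empty. Assign one matching to each copy of $(u,v)$. For each edge
$u'v'$ of that matching, give the copy a half-edge directed toward $(u',v')$.

By the symmetry of $f$, there are as many half-edges from copies of $(u,v)$
toward $(u',v')$ as in the opposite direction. Join them by any bijection, and
call the resulting graph $C$. A copy of $(u,v)$ has at most one edge to the
nodes with a given first coordinate $u'$, and only if $u'\sim u$. The same holds
for the second coordinate. In particular $C$ is simple, and it has $n\sum f$
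ordered edges.

\emph{Completion.} For each edge $uu'$ of $G$, the two sets of nodes with first
coordinates $u$ and $u'$ both have size $n\mu(u)$, and $C$ has a matching
between them. Extend it to a perfect matching. Doing so for all edges of $G$
gives a graph $S\supseteq C$ that covers $G$. The second coordinate gives in the
same way a graph $\hS\supseteq C$ that covers $H$. Both are admissible and have
$n\bar d$ ordered edges. Hence $\fr{S-\hS}^2\le2n(\bar d-\sum f)$, and
\eqref{eq:mass} completes the proof.
\end{proof}

\begin{lemma}[From mixtures to all graphs]\label{lem:minimax}
Let $\mathcal F$ be a family of admissible graphs and $0\le\varepsilon<\infty$.
Suppose that for all $G_1,\ldots,G_s\in\mathcal F$ and all positive rationals
$p_1,\ldots,p_s$ with sum $1$, some map $\Psi$ of depth $R$ satisfies
$\sum_ip_i\err_{G_i}(\Phi,\Psi)^2\le\varepsilon^2$. Then one map of depth $R$
has error at most $\varepsilon$ on every graph in $\mathcal F$.
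\end{lemma}

\begin{proof}
Write $\Psi=g\circ c_R$, and first let $\mathcal F=\{G_1,\ldots,G_s\}$. Only
finitely many values of $g$ matter. We may restrict them to a closed ball that
contains all rows of all $\Phi(G_i)$, since projection onto it increases no
error. Then $g$ ranges over a compact convex set. The function
$\sum_ip_i\err_{G_i}^2$ is continuous, convex in $g$ and linear in $p$. Its
minimum over $g$ is continuous in $p$, so it is at most $\varepsilon^2$ on the
whole simplex. For a continuous convex--concave function on a product of compact
convex sets, minimum and maximum can be exchanged \cite{sion}. This gives the
required $g$.

For infinite $\mathcal F$, choose for each color $a$ that occurs a graph
$G_a\in\mathcal F$, with $n_a$ nodes, and a node $u_a$ of that color. Let $Q_a$
be the closed ball of radius $\varepsilon\sqrt{n_a}$ around $\Phi(G_a)_{u_a}$.
The product $\prod_aQ_a$ is compact, and each condition $\err_G\le\varepsilon$
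defines a closed subset. Given finitely many graphs, add the graphs $G_a$ for
their colors and apply the finite case. The resulting $g$ has $g(a)\in Q_a$ for
these colors, and its other values can be redefined to lie in the other factors.
The closed sets thus have the finite intersection property, so they have a
common point.
\end{proof}

\subsection{Complete approximation guarantees}

We use the following identity. If $Y$ and $Y'$ are random vectors that are
independent and identically distributed conditionally on $Z$, then
\begin{equation}\label{eq:variance}
\E\|Y-\E[Y\mid Z]\|_2^2=\tfrac12\,\E\|Y-Y'\|_2^2 .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\eta=24\log N/\rho$. We may assume $\omega_\Phi(\eta)<\infty$. Take
admissible graphs $G_1,\ldots,G_s$ whose balls of radius $\rho+1$ have at most
$N$ nodes, and positive rational weights $p_i$ with sum $1$. Let $G$ be their
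disjoint union, and spread the mass $p_i$ uniformly over the nodes of $G_i$ to
obtain $\mu$. Colors are unaffected by disjoint union, so $\Phi(G)$ restricts to
$\Phi(G_i)$.

Lemmas~\ref{lem:cluster} and~\ref{lem:entropy} give a labeling $z=(\kappa,c_r)$
that is a function of $c_{3\rho+1}$, determines the features, and has
$\Delta(z)\le3\bar d\log N/\rho$. Apply Lemma~\ref{lem:glue} to two copies of
$(G,\mu,z)$. The resulting covers satisfy
\[
\fr{S-\hS}^2\le8n\Delta(z)\le\eta\fr S^2 .
\]
At a copy of $(u,v)$, the output of $\Phi$ is $\Phi(G)_u$ in $(S,X)$ and
$\Phi(G)_v$ in $(\hS,X)$. Consequently,
\[
\sum_{u,v}\pi(u,v)\|\Phi(G)_u-\Phi(G)_v\|_2^2
=\frac1n\fr{\Phi(S,X)-\Phi(\hS,X)}^2\le\omega_\Phi(\eta)^2 .
\]
Under $\pi$, the nodes $u$ and $v$ are independent and identically distributed
given their label. The conditional mean $\E[\Phi(G)\mid z]$ is a function of
$c_{3\rho+1}$. Extend it by zero to the colors that do not occur in $G$, and
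call the resulting map $\Psi$. By \eqref{eq:variance},
\[
\sum_ip_i\err_{G_i}(\Phi,\Psi)^2\le\tfrac12\,\omega_\Phi(\eta)^2 .
\]
Lemma~\ref{lem:minimax} now gives the theorem.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:price}]
Take $\rho=\lceil24\eta^{-1}\log N\rceil$. In part 1,
$\omega_\Phi(\eta)\le2B\tau$. In part 2, encode labels as one-hot vectors. Then
$\omega_\Phi(\eta)^2\le2\varepsilon$, so some $\Psi$ has
$\err_G^2\le\varepsilon$. Predict the largest coordinate of $\Psi(G)_u$. Each
wrong prediction has squared error at least $1/2$, so at most a $2\varepsilon$
fraction are wrong.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lifts}]
Give every graph the uniform weights. For $r\le R-1$, the quantities $P$, $M$
and $\Delta$ of the labeling $c_r$ depend only on $\hist_R$, because
$c_{r+1}(u)$ lists the neighbor counts of $u$. Apply Lemma~\ref{lem:entropy}
with constant $\kappa$ and $\rho=R-1$. It gives an $r$ with
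$\Delta(c_r)\le\bar d\log N/(R-1)$, and this $r$ works for all graphs with the
given histogram. Lemma~\ref{lem:glue} gives covers with
$\fr{S-\hS}^2\le8n\Delta(c_r)\le\eta\fr S^2$. They are lifts because the weights
are uniform. This proves part 1.

For part 2, assume $\omega_\Phi(\eta)<\infty$, and fix a histogram and its $r$.
Let $G_1,\ldots,G_s$ have this histogram, with weights $p_i$. Let $\pi_{ij}$ be
the coupling of Lemma~\ref{lem:glue} for $G_i$ and $G_j$. By part 1 and
lift-invariance,
\[
\sum_{u,v}\pi_{ij}(u,v)\|\Phi(G_i)_u-\Phi(G_j)_v\|_2^2\le\omega_\Phi(\eta)^2 .
\]
Draw $i$ with law $p$, and then a uniform node $u$ of $G_i$. The color $c_r(u)$
is independent of $i$. Two such draws that are conditionally independent given a
common color therefore have law $p_ip_j\pi_{ij}(u,v)$. By \eqref{eq:variance},
the conditional mean of $\Phi(G_i)_u$ given $c_r(u)$ has mean squared error at
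most $\omega_\Phi(\eta)^2/2$. Apply Lemma~\ref{lem:minimax} separately to each
histogram.
\end{proof}

\paragraph{Remark (Deletions suffice).}
In both proofs, the graph $C$ arises from each of the two covers by deleting at
most an $\eta/2$ fraction of its edges. So $\omega_\Phi(\eta)$ can be replaced
by $2\omega^-_\Phi(\eta/2)$, where $\omega^-_\Phi$ is the modulus for edge
deletions only.

\section{A stable GNN that needs logarithmic depth}

\paragraph{Three involutions.}
Let $e_1,e_2,e_3$ be the nonzero vectors of $\mathbb F_2^2$, and put
$J_ix=\det(x,e_i)\,e_i$. Then $J_i^2=0$. For $x\ne0$, we have $J_ix\ne0$ for
exactly two indices $i$. On sequences $w=(w_1,w_2,\ldots)$ with entries in
$\mathbb F_2^2$, define
\[
(T_iw)_j:=w_j+J_iw_{j+1}.
\]
Each $T_i$ is linear, and $T_i^2$ is the identity. Let $W_G$ be the set of
nonzero sequences with $w_{j+h}=w_j$ for all $j$. Let $W_H$ be the set of
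nonzero sequences with $w_j=0$ for all $j>h$. These sets are disjoint, have
$4^h-1$ elements each, and are invariant under each $T_i$.

\paragraph{The graphs.}
For $W\in\{W_G,W_H\}$, take a \emph{hub} $(w,\sigma)$ for each $w\in W$ and each
\emph{side} $\sigma\in\{0,1\}$. Its feature is $(w_1,\sigma)$. For each $w$ and
$i$, join $(w,0)$ to $(T_iw,1)$ by a path \emph{of type $i$} with $m$ interior
nodes. The $j$th interior node, counted from side $0$, has feature
$(i,j\bmod3)$. We identify these $8+9$ features with distinct elements of
$\mathcal X$.

Call the two graphs $G_0$ and $H_0$. Each has $(3m+2)(4^h-1)$ nodes and maximum
degree $3$. Every hub $(w,\sigma)$ lies on exactly one path of type $i$, which
leads to $(T_iw,1-\sigma)$. The neighbors of any node have pairwise distinct
features. We obtain $G$ and $H$ by replacing each node with $\beta$ twins and
each edge with a complete bipartite graph.

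\subsection{Preliminary lemmas}

\begin{lemma}[The graphs have the same colors]\label{lem:alike}
A bijection between the nodes of $G$ and $H$ preserves $c_{(h-1)(m+1)}$.
\end{lemma}

\begin{proof}
Colors in $G$ and $H$ are determined by those in $G_0$ and $H_0$, so we may work
with the latter. Match $w\in W_G$ with the sequence $w'\in W_H$ that has the
same first $h$ entries. Match $(w,\sigma)$ with $(w',\sigma)$, and match the
interior nodes of the paths of type $i$ from $(w,0)$ and $(w',0)$ in order.

A walk is described by the type chosen at each hub and the direction chosen at
each interior node. Consider walks with the same description from $(w,\sigma)$
and $(w',\sigma)$, of length less than $h(m+1)$. If they end at interior nodes,
these have the same feature. Otherwise they end at hubs $(Tw,\sigma')$ and
$(Tw',\sigma')$, where $T$ is a product of at most $h-1$ of the $T_i$. The first
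entry of $Tw$ depends only on $w_1,\ldots,w_h$, so the features again agree.

The color $c_r$ is determined by the tree of walks of length at most $r$ and the
features at their ends. Matched hubs thus agree for $h(m+1)-1$ rounds. Matched
interior nodes are reached from matched hubs by walks with the same description
and length at most $m$. They agree for $h(m+1)-1-m=(h-1)(m+1)$ rounds.
\end{proof}

Although the graphs have the same colors, no part of one can be laid over the
other with small boundary. Call $(u,t)$ a \emph{compatible pair} if $u$ is a
node of $H_0$, $t$ is a node of $G_0$, and their features agree. An \emph{exit}
of a set $U$ of compatible pairs is a triple $(u,t,t')$ with $(u,t)\in U$ and
$t'\sim t$, such that no $u'\sim u$ has $(u',t')\in U$. Let $\partial U$ be the
number of exits. The count below is in the spirit of the expansion proofs for
Margulis graphs \cite{gabber,london}.

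\begin{lemma}[Expansion of compatible pairs]\label{lem:expand}
Every set $U$ of compatible pairs satisfies $|U|\le5m\,\partial U$.
\end{lemma}

\begin{proof}
For a nonzero sequence $x$, let $\ord x$ be the position of its first nonzero
entry. If $\ord x=j\ge2$, then $T_ix$ vanishes before position $j-1$, and
$(T_ix)_{j-1}=J_ix_j$. So exactly two indices $i$ satisfy $\ord T_ix=\ord x-1$.
Call them \emph{descending} at $x$.

Let $U_0$ be the set of pairs of hubs in $U$. Such a pair
$((w',\sigma),(w,\sigma))$ has a difference $x=w+w'$. It is nonzero because
$W_G$ and $W_H$ are disjoint, and $\ord x\ge2$ because the features agree.
Following the two paths of type $i$ in step leads to a pair of hubs with
difference $T_ix$. Call this a \emph{route} if $i$ is descending at $x$. Exactly
$2|U_0|$ routes start in $U_0$.

Suppose that a route of type $i$ ends at a pair in $U_0$ with difference $x'$.
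Then $\ord T_ix'=\ord x'+1$, so $i$ is the unique index that is not descending
at $x'$. Hence at most one route ends at each pair in $U_0$, and at least
$|U_0|$ routes from $U_0$ end outside $U_0$.

On each of these routes, let $(u',t')$ be the first pair outside $U$, and let
$(u,t)$ be the preceding pair. No neighbor of $u$ other than $u'$ has the
feature of $t'$. If $t'$ is interior, this is because $u'$ has that feature. If
$t'$ is a hub, it is because $u'$ is the only neighbor of $u$ that is a hub on
that side. So $(u,t,t')$ is an exit. This triple determines both paths and the
direction of travel, hence the route. It follows that $|U_0|\le\partial U$.

Now start from a pair $(u,t)\in U$ of interior nodes. Move $t$ toward side $0$
along its path, and move $u$ so that the pair stays in $U$, for as long as this
is possible. The process either meets an exit after $0,\ldots,m-1$ steps, or
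reaches $U_0$ after $1,\ldots,m$ steps. Since neighbors have distinct features,
the starting pair is determined by the final pair, the type of the path and the
number of steps. Each exit thus accounts for at most $m$ starting pairs, and
each pair in $U_0$ for at most $3m$. Altogether,
\[
|U|\le|U_0|+m\,\partial U+3m|U_0|\le5m\,\partial U. \qedhere
\]
\end{proof}

\subsection{The network}

We define $\Phi$ by minimizing a convex energy, as is done for unfolded GNNs
\cite{yang}. Each node of the input tries to attach a unit of mass to nodes of
$G_0$, and pays a penalty when its neighbors do not continue the attachment.

For an input $(S,X)$, let $Y_X$ be the set of nonnegative matrices $y=(y_{ut})$
with the following properties. Rows are indexed by the nodes of the input and
columns by the nodes of $G_0$. We require $y_{ut}=0$ unless $u$ and $t$ have the
same feature, and $s_u(y):=\sum_ty_{ut}\le1$. Put
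\[
E_S(y):=\sum_u\bigl(1-s_u(y)\bigr)^2
+10m\sum_u\sum_t\sum_{t'\sim t}\Bigl(y_{ut}-\frac{(Sy)_{ut'}}\beta\Bigr)_+ .
\]
The set $Y_X$ is compact and convex, so $E_S$ has a minimizer $y^*$. For
$y\in Y_X$ and $0<\tau<1$, the convexity of the penalty gives
\[
E_S(y^*)\le E_S\bigl((1-\tau)y^*+\tau y\bigr)
\le(1-\tau)E_S(y^*)+\tau E_S(y)-\tau(1-\tau)\|s(y)-s(y^*)\|_2^2 .
\]
Rearranging, dividing by $\tau$ and letting $\tau\to0$, we obtain
\begin{equation}\label{eq:growth}
\|s(y)-s(y^*)\|_2^2\le E_S(y)-E_S(y^*).
\end{equation}
In particular, all minimizers have the same row sums. We set
$\Phi(S,X):=s(y^*)$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Part 3 is Lemma~\ref{lem:alike}.

\emph{$\Phi$ is a message-passing map.} Partition the nodes of an input by their
color sequences, and let $A$ be the matrix that averages over each class. Nodes
in one class have equally many neighbors in every class. So $S$ preserves the
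range of the orthogonal projection $A$, and by symmetry $SA=AS$. If $y\in Y_X$,
then $Ay\in Y_X$. The energy is the sum over $u$ of one convex function of the
rows $y_u$ and $(Sy)_u$. Since $A$ is doubly stochastic, Jensen's inequality
gives $E_S(Ay)\le E_S(y)$. Hence some minimizer is constant on classes, and so
is $\Phi$. The minimization splits over connected components. Applying this
observation to the disjoint union of two graphs shows that $\Phi(S,X)_u$ depends
only on the color sequence of $u$.

\emph{Part 1.} We use the usual stability argument for strongly convex
objectives \cite{bousquet}. The degrees of $G_0$ are at most $3$ and the row
sums of $y$ are at most $1$. So every $y\in Y_X$ satisfies
\[
|E_S(y)-E_{\hS}(y)|
\le\frac{10m}\beta\sum_{u,u'}|S_{uu'}-\hS_{uu'}|\sum_t\sum_{t'\sim t}y_{u't'}
\le\frac{30m}\beta\fr{S-\hS}^2 .
\]
Let $y$ minimize $E_S$ and let $\hat y$ minimize $E_{\hS}$. Adding two instances
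of \eqref{eq:growth} yields
\[
2\|s(y)-s(\hat y)\|_2^2
\le E_S(\hat y)-E_S(y)+E_{\hS}(y)-E_{\hS}(\hat y)
\le\frac{60m}\beta\fr{S-\hS}^2 .
\]

\emph{Part 2.} On $G$, let $y_{ut}=1$ if $u$ is one of the twins that replace
$t$, and $y_{ut}=0$ otherwise. The energy is zero, so $\Phi(G)=1$ at every node.

On $H$, twins have the same colors, so some minimizer is constant on twins. The
energy of such a matrix is $\beta$ times the energy of the corresponding matrix
on $H_0$, computed with $\beta=1$. It therefore suffices to treat $H_0$ with
$\beta=1$. Let $y$ be feasible, and let $U_\tau=\{(u,t):y_{ut}>\tau\}$ for
$\tau\ge0$. This is a set of compatible pairs. A node $u$ has at most one
neighbor $u'$ with the feature of $t'$. The penalty term for $(u,t,t')$ is
$(y_{ut}-y_{u't'})_+$ if that neighbor exists, and $y_{ut}$ otherwise. In both
cases it is the measure of the set of $\tau$ for which $(u,t,t')$ is an exit of
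$U_\tau$. By Lemma~\ref{lem:expand},
\[
\sum_u\sum_t\sum_{t'\sim t}\bigl(y_{ut}-(Sy)_{ut'}\bigr)_+
=\int_0^\infty\partial U_\tau\,d\tau
\ge\frac1{5m}\int_0^\infty|U_\tau|\,d\tau=\frac1{5m}\sum_us_u(y).
\]
It follows that
\[
E_S(y)\ge\sum_u\bigl((1-s_u(y))^2+2s_u(y)\bigr)=E_S(0)+\|s(y)\|_2^2 .
\]
So $y=0$ is a minimizer, and $\Phi(H)=0$ at every node.

\emph{Finite depth.} Let $d<\infty$. Run $j$ steps of the projected subgradient
method on $E_S$, starting at $0$, with step size $\xi=j^{-1/2}$. Take the
derivative of $(\cdot)_+$ at zero to be zero. The set $Y_X$ is a product over
nodes, so projection acts row by row, and each step takes two rounds of message
passing. The row sums of the average iterate therefore define a map $\Phi_j$ of
depth $2j$.

On a convex set of diameter $D$, with subgradients of norm at most $\Lambda$,
the average iterate is within $D^2/(2j\xi)+\xi\Lambda^2/2$ of the minimum value
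\cite[proof of Theorem~3.2]{bubeck}. Here $D^2\le2n$ and $\Lambda^2=O(n)$, with
a constant that depends only on $d$, $m$ and $h$. The excess energy is thus
$O(n/\sqrt j)$. By \eqref{eq:growth}, the error between $\Phi$ and $\Phi_j$ is
$O(j^{-1/4})$, uniformly over all admissible graphs.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:sharp}]
For the upper bound, note that $R\ge\log256>4$, so
$\rho=\lfloor(R-1)/3\rfloor\ge R/6$. Since $\fr S^2\le dn$, we have
$\omega_\Phi(\eta)\le K\sqrt{d\eta}$. Theorem~\ref{thm:main} gives a map of
depth at most $R$ with error at most $K\sqrt{72\,d\log N/R}$.

For the lower bound, choose
\[
h=\lfloor\log_{16}N\rfloor,\qquad
m=\Bigl\lceil\frac R{h-1}\Bigr\rceil-1,\qquad
\beta=\lfloor d/3\rfloor .
\]
Then $h\ge2$ and $h-1\ge(h+1)/3\ge\frac19\log N$. Since $R\ge\log N>h-1$, we get
$1\le m\le9R/\log N$. Also $(h-1)(m+1)\ge R$ and $\beta\ge d/5$. The graphs of
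Theorem~\ref{thm:lower} have at most $d(m+1)4^h\le dR\sqrt N\le N$ nodes.

Multiply the map of that theorem by $\gamma=K\sqrt{\beta/(30m)}$, so that its
drift is at most $K\fr{S-\hS}$. Its outputs on $G$ and $H$ differ by $\gamma$ at
every pair of matched nodes, where any map of depth $R$ has equal outputs. By
the triangle inequality, the error on one of the two graphs is at least
\[
\frac\gamma2\ge\frac K2\sqrt{\frac{d\log N}{1350\,R}}
\ge\frac K{74}\sqrt{\frac{d\log N}R}. \qedhere
\]
\end{proof}

\section{Analysis of the examples}

\begin{proof}[Proof of Proposition~\ref{prop:gin}]
By induction, the rows at layer $\ell$ have norm at most
$B_\ell=B_0\prod_{t<\ell}\lambda_tq_t$ on both graphs. Let
$D_\ell=\sum_u\|X^{(\ell)}_u-\widehat X^{(\ell)}_u\|_2$, so that $D_0=0$. The
absolute column sums of $(1+\epsilon_\ell)I+S$ are at most $q_\ell$, and the
absolute entries of $S-\hS$ sum to $\fr{S-\hS}^2$. Hence
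\[
D_{\ell+1}\le\lambda_\ell\bigl(q_\ell D_\ell+B_\ell\fr{S-\hS}^2\bigr).
\]
Using $\fr{S-\hS}^2\le\eta dn$ and $q_\ell\ge d$, we obtain
\[
D_L\le B\fr{S-\hS}^2\sum_\ell q_\ell^{-1}\le B\eta nL .
\]
Each row of the difference of the outputs has norm at most $2B$. The squared
drift is therefore at most $2BD_L\le2B^2\eta nL$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:op}]
Call one feature red and put $L=2R+2$. For $j\in\{0,\ldots,d\}$, let $A_j^0$ be
the set of red nodes. Let $A_j^{t+1}$ consist of $A_j^t$ and all nodes with at
least $j$ neighbors in $A_j^t$. Define
\[
\Phi(S,X)_u:=\tfrac1d\max\{j:u\in A_j^L\}.
\]
This is well defined because $A_0^L$ contains all nodes, and it has depth $L$.

The Euclidean norm of a row is at most the operator norm, so each row of $S-\hS$
has at most $s=\lfloor\op{S-\hS}^2\rfloor$ nonzero entries. Induction on $t$
gives $A_j^t\subseteq\widehat A_{j-s}^{\,t}$ for $j\ge s$, and the same with the
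two graphs exchanged. Each output thus changes by at most $s/d$.

Arrange $L$ independent sets of size $d/2$ in a line, and join consecutive sets
completely. This graph has $d(R+1)$ nodes. If no node is red, then $\Phi=0$
everywhere. If we recolor the first set red, then $\Phi\ge1/2$ everywhere. The
last $R+1$ sets contain half of the nodes, and their colors $c_R$ are the same
in both cases. Every map of depth $R$ therefore has error at least
$1/(4\sqrt2)>1/6$ on one of the two inputs.
\end{proof}

\end{document}
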